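\documentclass[12pt,a4paper]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Risk shifting without immiseration: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Ogaku's risk-shifting mechanism for insuring hidden income. Income is i.i.d.\ with finite support, and utility is increasing, strictly concave, bounded above and satisfies the Inada conditions. Ogaku's no-immiseration theorem states that promised utility is a martingale that converges almost surely to an integrable limit, and its proof rests on the martingale convergence theorem. We prove it with one telescoping sum of variances instead. The same sum identifies the limit: almost surely, the promise either freezes after finitely many periods, and insurance stops, or tends to the supremum of utility.
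\end{abstract}

\section{Introduction}
An insurer who cannot observe income must reward truthful reports with promises about the future. In the efficient contracts of \citet{green} and \citet{tw}, these promises deteriorate in the long run. This outcome is called \emph{immiseration}, and \citet{bkl} establish it for persistent private information as well.

\citet{ogaku} takes another approach, adapting a transfer rule of \citet{mm} to an exchange economy. Income shocks are passed into the next period's promised utility, up to a threshold that keeps the promise feasible. The main long-run result, Theorem 2 of that paper, is that promised utility is a martingale with an integrable almost sure limit. The proof checks the martingale property and an upper bound, and then invokes the convergence theorem of \citet{doob}. It is short on the page because the convergence is delegated to that theorem, whose usual proof uses a stopping-time construction, the upcrossing inequality and Fatou's lemma.

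This paper shows that none of these is needed. The conditional variances of a bounded martingale have a finite sum. Under risk shifting, the conditional variance is either zero, in which case the promise never moves again, or at least a fixed multiple of squared marginal utility. So the promise freezes or marginal utility tends to zero, and in both cases the promise converges.

We make two contributions, both for finitely supported i.i.d.\ income and for increasing, strictly concave utility that is bounded above and satisfies the Inada conditions. (i) We prove Ogaku's Theorem 2 in full by the argument just described, using only monotone convergence to pass to the limit. As in the original, risk aversion is unrestricted and the threshold may bind. A short lemma extends the proof to utility with $u(0)=-\infty$. (ii) We identify the limit, which the original proof does not do. It follows that almost every consumption path is bounded away from zero, and that insurance stops for good with positive probability. We also verify the incentive constraints directly. Ogaku's separate efficiency claim is discussed in Remark \ref{rem:eff}; its hypotheses turn out to be inconsistent.

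The closest earlier argument is that of \citet{tw}. They apply martingale convergence to the insurer's marginal value, and then exclude interior limits because incentives keep continuation values spread apart. We borrow the idea that a persistent spread rules out the interior. Here the spread has an explicit lower bound, so it yields the convergence itself. \citet{phelan} shows the importance of limiting marginal utility for immiseration, and \citet{cw} obtain unbounded consumption in a savings problem.

The variance identity is standard \citep[Chapter 12]{williams}. \citet[Section 5]{gkk} use variances to bound hitting times of martingales. \citet{bv} give a variance argument for convergence to the boundary in continuous time, alongside the martingale convergence theorem. What is new here is only the application to this mechanism; we do not reprove Doob's general theorem.

Section \ref{sec:model} describes the economy. Section \ref{sec:mech} defines the mechanism and states the results. Section \ref{sec:ex} gives two examples, and Section \ref{sec:con} concludes. The proofs are in Appendix \ref{app}.

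\section{Model}\label{sec:model}
\subsection{Environment}
A risk-neutral planner insures an individual whose discount factor, including the probability of survival, is $\beta\in(0,1)$. Dates $t=0,1,\dots$ measure age, and we follow the individual conditional on survival. Incomes $e_t$ are i.i.d.\ with support $E=\{e^1<\dots<e^M\}\subset\mathbb{R}_+$, where $M\ge2$.

On $(0,\infty)$, utility satisfies
\[
u'>0,\quad u''<0,\quad \lim_{c\to0}u'(c)=\infty,\quad \lim_{c\to\infty}u'(c)=0,\quad S:=\sup u<\infty .
\]
We write $u(0)$ for $\lim_{c\to0}u(c)$. In \citet{ogaku}, $u$ is real-valued on $\mathbb{R}_+$, so $u(0)$ is finite. We also allow $u(0)=-\infty$.

\subsection{Full-information benchmark}
If income is observable, a planner who gives weight $\lambda>0$ to the individual provides the constant consumption $c(\lambda)$ defined by $u'(c(\lambda))=1/\lambda$. Normalized lifetime utility is then
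\[
\overline v_1(\lambda):=u(c(\lambda)).
\]
By the Inada conditions, $\overline v_1$ is an increasing bijection from $(0,\infty)$ onto $I:=(u(0),S)$. In particular, $\overline v_1(\lambda)\to S$ as $\lambda\to\infty$.

\subsection{Hidden income}
If income is private, a recursive mechanism in state $\lambda$ responds to a report $\tilde e\in E$ with a transfer $\tau(\tilde e\mid\lambda)$ and a new state $\lambda'(\tilde e\mid\lambda)$. We call $\overline v_1(\lambda)$ the promised utility. As in \citet[Definition 1]{ogaku}, continuations are valued at the promise.

\begin{definition}
A mechanism is \emph{sequentially incentive compatible} if, for all $\lambda>0$ and $e\in E$, the report $\tilde e=e$ maximizes
\begin{equation}\label{eq:payoff}
(1-\beta)\,u\bigl(e+\tau(\tilde e\mid\lambda)\bigr)+\beta\,\overline v_1\bigl(\lambda'(\tilde e\mid\lambda)\bigr)
\end{equation}
among the reports that leave consumption nonnegative.
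\end{definition}

\section{The risk-shifting mechanism}\label{sec:mech}
Put $\kappa=(1-\beta)/\beta$. For a threshold $a\in E$, let
\[
m(a)=\E[\min\{e_0,a\}],\qquad \sigma^2(a)=\Var[\min\{e_0,a\}].
\]
Then $\sigma^2(a)>0$ exactly when $a>e^1$.

\begin{definition}
In state $\lambda$, the mechanism $\mathcal M$ responds to the report $e$ with the transfer $\tau(e\mid\lambda)=c(\lambda)-\min\{e,a\}$ and the new state given by
\begin{equation}\label{eq:update}
\overline v_1\bigl(\lambda'(e\mid\lambda)\bigr)=\overline v_1(\lambda)+\frac{\kappa}{\lambda}\bigl(\min\{e,a\}-m(a)\bigr).
\end{equation}
Here $a=a(\lambda)$ is the largest threshold in $E$ for which the right side lies in $I$ for every $e\in E$.
\end{definition}

Such a threshold exists, because $a=e^1$ leaves the promise unchanged.

\begin{remark}
Equation \eqref{eq:update} is equation (6) of \citet{ogaku} with the planner's benchmark payoff written out, as in Appendix C of that paper. The case $a=e^M$ is equation (5) there. Ogaku's threshold maximizes the increasing function $a-m(a)=\E[(a-e_0)^+]$ subject only to the new promises being below $S$. If these promises also exceed $u(0)$, that threshold equals $a(\lambda)$. If they do not, the next state is undefined. Our results therefore cover Ogaku's process whenever it is defined.
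\end{remark}

Every promise lies in $I$, so promises are bounded when $u(0)$ is finite. The following lemma is needed only for the extension to $u(0)=-\infty$.

\begin{lemma}\label{lem:floor}
There is a constant $L_0\in\mathbb{R}$ such that $\overline v_1(\lambda'(e\mid\lambda))\ge\min\{\overline v_1(\lambda),L_0\}$ for all $\lambda>0$ and $e\in E$.
\end{lemma}
\noindent\emph{Proof in Appendix \ref{app}.}

\begin{theorem}\label{thm:ic}
The mechanism $\mathcal M$ is sequentially incentive compatible.
\end{theorem}
\noindent\emph{Proof in Appendix \ref{app}.}

\begin{remark}\label{rem:eff}
Theorem 1 of \citet{ogaku} adds that $\mathcal M$ is sequentially efficient under Assumption 1 of that paper, which says that
\begin{equation}\label{eq:moderate}
-\frac{u''(c)}{u'(c)}<A:=\frac{1}{\kappa\,(e^M-\E[e_0])}\quad\text{at $c=c(\lambda)$, for every $\lambda>0$.}
\end{equation}
Since $c(\lambda)$ ranges over $(0,\infty)$, this gives $(\log u')'>-A$ there. Hence $u'(c)\le u'(1)\exp(A)$ for $c\le1$, contradicting the Inada condition at zero. The efficiency clause is thus true as stated, but vacuously. Section \ref{sec:ex} shows that it can fail if consumption is allowed to range over $\mathbb{R}$. Neither Ogaku's Theorem 2 nor our proof uses \eqref{eq:moderate}.
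\end{remark}

\subsection{Long-run behavior of promised utility}
Fix $\lambda_0>0$. Under truthful reporting, $\lambda_{t+1}=\lambda'(e_t\mid\lambda_t)$. Write $w_t=\overline v_1(\lambda_t)$ and $a_t=a(\lambda_t)$. Put $L=u(0)$ if this is finite, and $L=\min\{w_0,L_0\}$ otherwise. Then
\begin{equation}\label{eq:bounds}
L\le w_t<S\qquad\text{for all }t.
\end{equation}
We say that the promise \emph{freezes} if $a_t=e^1$ for some $t$. In that case \eqref{eq:update} gives $\lambda_{t+1}=\lambda_t$, so the state is constant from date $t$ on.

\begin{theorem}[no immiseration]\label{thm:main}
Under the assumptions of Section \ref{sec:model}, for every $\lambda_0>0$, the process $(w_t)$ is a martingale and converges almost surely to a bounded, hence integrable, random variable $w_\infty$. Almost surely, either the promise freezes or $w_t\to S$.
\end{theorem}
\noindent\emph{Proof in Appendix \ref{app}.}

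\medskip
The first sentence contains Theorem 2 of \citet{ogaku}. The second says more about consumption. When $u(0)$ is finite, an integrable limit could a priori equal $u(0)$, and the dichotomy excludes this.

\begin{corollary}\label{cor}
Almost every consumption path is bounded away from zero. The promise freezes with probability at least $(S-w_0)/(S-L)>0$, and after it freezes the transfer is constant.
\end{corollary}
\noindent\emph{Proof in Appendix \ref{app}.}

\section{Two examples}\label{sec:ex}
In both examples $\beta=1/2$, and income is $0$ or $1$ with equal probability.

\emph{Both outcomes can occur.} Let $u(c)=-1/c$ and $w_0=-1$, so that $S=0$ and $1/\lambda_t=w_t^2$. While $w_t>-2$, the next promise is $w_t\pm w_t^2/2$. The promise freezes on entering $(-4,-2]$. By Theorem \ref{thm:main}, $w_\infty$ lies in $(-4,-2]\cup\{0\}$, and bounded convergence gives $\E[w_\infty]=-1$. The probability of freezing is therefore between $1/4$ and $1/2$.

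\emph{Efficiency can fail when consumption is unrestricted.} Leaving the setting of Section \ref{sec:model}, let $u(c)=-\exp(-c)$ on $\mathbb{R}$. Condition \eqref{eq:moderate} holds with $A=2$, the threshold never binds, and $w_{t+1}=(3/2-e_t)w_t$. Starting from a promise $w$, the mechanism delivers utility $w$. Its normalized expected discounted consumption is $K-\log(-w)$, for a finite constant $K$.

At $w_0=-1$, a truthful individual with income $1$ receives current utility $-1$ and the promise $-1/2$. Change the date-$0$ response to the report $1$ so that both numbers become $-3/4$, and follow $\mathcal M$ otherwise. The individual with income $1$ has the same payoffs as before from both reports. An individual with income $0$ gets $-5/4$ from the truth and $-\frac38(1+\exp(1))<-5/4$ from lying. So the new mechanism is incentive compatible and gives each type the same utility. After the report $1$, the planner saves
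\[
\tfrac12\log2-\log\tfrac43=\tfrac12\log\tfrac98>0 .
\]
Thus $\mathcal M$ is Pareto dominated at that state, in the sense of \citet[Definition 2]{ogaku}.

\section{Conclusion}\label{sec:con}
In the economy of Section \ref{sec:model}, the convergence of promised utility under risk shifting follows from adding up variances. A bounded promise can absorb only a finite total variance. Almost surely, therefore, either the planner stops passing income risk into the promise or marginal utility vanishes.

\begin{appendices}
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:floor}]
If $a=a(\lambda)$ equals $e^1$, the promise does not move. Suppose $a>e^1$, and put $w=\overline v_1(\lambda)$ and $\delta=\frac12\kappa\,P(e_0=e^1)(e^2-e^1)>0$. Then $\kappa(a-m(a))\ge2\delta$. Feasibility after the highest report and concavity of $u$ give, respectively,
\[
w+2\delta/\lambda<S,\qquad u(\delta)\le u(c(\lambda)+\delta)\le w+\delta/\lambda .
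\]
Subtracting, $1/\lambda<B:=(S-u(\delta))/\delta$, and hence $w>u(\delta)-\delta B$. By \eqref{eq:update}, every new promise exceeds $L_0:=u(\delta)-\delta B-\kappa(e^M-e^1)B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ic}]
Let $c=c(\lambda)$, $a=a(\lambda)$ and $z=\min\{\tilde e,a\}$. Up to a term independent of the report, \eqref{eq:payoff} equals
\[
(1-\beta)\bigl[u(c+e-z)+u'(c)z\bigr].
\]
This is concave in $z$, with derivative zero at $z=e$. Its maximum over $z\le a$ is therefore at $z=\min\{e,a\}$, which the truthful report attains.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The state $\lambda_t$ is a function of $e_0,\dots,e_{t-1}$, and $e_t$ is independent of these. By \eqref{eq:update}, conditional on $e_0,\dots,e_{t-1}$, the increment $w_{t+1}-w_t$ has mean zero and variance $\kappa^2\sigma^2(a_t)/\lambda_t^2$. So $(w_t)$ is a martingale for the income filtration, and hence for its own. The increments are orthogonal, so \eqref{eq:bounds} gives, for every $T$,
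\[
\kappa^2\,\E\Biggl[\,\sum_{t<T}\frac{\sigma^2(a_t)}{\lambda_t^2}\Biggr]=\E\bigl[(w_T-w_0)^2\bigr]\le(S-L)^2 .
\]
By monotone convergence, $\sum_{t}\sigma^2(a_t)/\lambda_t^2<\infty$ almost surely.

Take a path on which this sum is finite. If the promise freezes, $w_t$ is eventually constant. If it does not, then $\sigma^2(a_t)\ge\min_{a\in E\setminus\{e^1\}}\sigma^2(a)>0$ for all $t$, so $\lambda_t\to\infty$ and $w_t\to S$. In both cases $w_t$ has a limit in $[L,S]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Consumption at date $t$ is at least $c(\lambda_t)>0$. By Theorem \ref{thm:main}, almost surely $c(\lambda_t)$ is eventually constant or tends to infinity, so its infimum is positive. By bounded convergence,
\[
S-w_0=\E[S-w_\infty]\le(S-L)\,P(\text{the promise freezes}).
\]
In a frozen state $\lambda$, the transfer is $c(\lambda)-e^1$ whatever the report.
\end{proof}
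\end{appendices}

\end{document}
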